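\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[a4paper,left=25mm,right=25mm,top=33mm,bottom=33mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\sPi}{\mathsf{\Pi}}
\newcommand{\proj}[1]{\mathsf{\Pi}^{#1}}
\newcommand{\set}[1]{[\![#1]\!]}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title[A short proof of the mean projection theorem]{A short proof of the mean projection theorem\\ for determinantal projection processes of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

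\begin{abstract}
Kassel and L\'evy studied the mean and variance of the exterior powers of the interpolation operator at the points of a determinantal process whose kernel is an orthogonal projection of finite rank. We obtain both from a single orthonormal expansion. Their formula for the mean holds in full generality. Their formula for the variance holds under a general position assumption, but can fail without it, and we determine the exact correction.
\end{abstract}

\maketitle

\section{Introduction}

The current in a finite electrical network is an average of currents carried by spanning trees. This discovery of Kirchhoff \cite{Kir47} is an early instance of a general principle: an orthogonal projection is the mean of oblique projections drawn from a determinantal distribution. Versions of the principle are due to Maurer \cite{Mau76}, Lyons \cite{Lyo03}, and Catanzaro, Chernyak and Klein \cite{CCK13}. In numerical integration, it underlies the quadrature of Ermakov and Zolotukhin \cite{EZ60}, which Gautier, Bardenet and Valko \cite{GBV19} connected with determinantal point processes.

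Kassel and L\'evy found that the principle governs all the minors of the projection, and not only its entries \cite[Theorem 5.9]{KL22}. On a finite set, their result reads as follows. Here and below, $\K$ is the real or the complex field.

\begin{theorem}\label{thm:finite}
Let $S$ be a finite set, $\proj{H}$ the orthogonal projection on a subspace $H$ of $\K^S$, and $\X$ the determinantal process with kernel $\proj{H}$. Almost surely, each $f\in\K^S$ agrees on $\X$ with exactly one element $\rP_\X f$ of $H$, and for every $m\geq 1$,
\[\E\big[{\textstyle\bigwedge^m}\rP_\X\big]={\textstyle\bigwedge^m}\proj{H}.\]
\end{theorem}

In \cite[Theorem 2.2]{KL23}, they carried this over to projections of finite rank on a Polish space, and added a formula for the variance. Theirs is the only earlier argument we know that treats both moments for all $m$. It derives a Cramer rule for minors from the formulas of Cauchy--Binet, Jacobi and Laplace, and integrates by means of the Andreieff--Heine identity. The resulting determinants are then reduced by a Schur complement, expanded over multi-indices, and resummed.

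The purpose of this note is to give a proof which needs none of these determinant formulas and no resummation. We expand the data in an orthonormal basis adapted to $H$ \emph{before} integrating. The mean of a minor is then one coefficient of an orthonormal expansion, and its second moment is given by Pythagoras' theorem. The result is Theorem~\ref{thm:main}, which contains Theorem~\ref{thm:finite}.

One point of the statement has to be amended. The variance formula is given in \cite{KL23} with no assumption of general position, and in that generality it is false: we give a counterexample on three points. We prove an identity which is always valid and differs from that formula by an explicit non-negative term. This term vanishes in general position, for instance for orthogonal polynomial ensembles on the line. For $m=1$, the distinction between an equality in general position and an inequality otherwise is well known in the theory of volume sampling, see \cite{AB13,DW18,DWH22} and, more recently, \cite{RBS26}.

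Several of our ingredients are borrowed. The use of exterior algebra for determinantal measures follows \cite{Lyo03} and \cite{KL22}. Writing a coefficient as a ratio of determinants, whose denominator cancels against the density, is the mechanism of the proofs in \cite{GBV19} and \cite{KL23}. We obtain this ratio by Grassmann's classical derivation of Cramer's rule. What we add is the evaluation of both moments from the expansion \eqref{eq:key} below, and the correction term for all $m$.

\section{The mean projection theorem}

We work on a Polish space $S$ with a positive Radon measure $\lambda$. After restricting to the support of $\lambda$, we may regard the square-integrable continuous functions as a subspace $E\cap\cC(S)$ of $E=L^2(S,\lambda)$. Inner products are linear in the second variable. We write $\set{n}=\{1,\ldots,n\}$, and equip $S^p$ with the measure $\lambda_p=\frac{1}{p!}\lambda^{\otimes p}$.

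The exterior product of $g_1,\ldots,g_p\in E\cap\cC(S)$ is the element of $L^2(S^p,\lambda_p)$ given by
\[(g_1\wedge\ldots\wedge g_p)(y_1,\ldots,y_p)=\det\big(g_j(y_i)\big)_{1\leq i,j\leq p}.\]
It is multilinear and alternating in $g_1,\ldots,g_p$. As usual, two such products are multiplied by concatenating their factors, and this operation is bilinear. Given functions $\varphi_j$ and a set of indices $J=\{j_1<\ldots<j_p\}$, we put $\varphi_J=\varphi_{j_1}\wedge\ldots\wedge\varphi_{j_p}$, with $\varphi_\varnothing=1$.

\begin{lemma}\label{lem:on}
If $\varphi_1,\ldots,\varphi_N\in E\cap\cC(S)$ are orthonormal, then the functions $\varphi_J$, for $J\subseteq\set{N}$ with $|J|=p$, are orthonormal in $L^2(S^p,\lambda_p)$.
\end{lemma}

\begin{proof}
The tensor products $\varphi_{j_1}\otimes\ldots\otimes\varphi_{j_p}$ are orthonormal for $\lambda^{\otimes p}$. Each $\varphi_J$ is a signed sum of $p!$ of them, and different sets $J$ involve different ones.
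\end{proof}

Fix a subspace $H\subseteq E\cap\cC(S)$ of finite dimension $n\geq1$ and an orthonormal basis $\varphi_1,\ldots,\varphi_n$ of $H$. Set
\[\omega=\varphi_1\wedge\ldots\wedge\varphi_n\quad\text{and}\quad Z=\{X\in S^n:\omega(X)=0\}.\]
By the lemma, $|\omega|^2\lambda_n$ is a probability measure on $S^n$. Let $\X$ be a random $n$-tuple with this law. Its entries form the determinantal point process associated with the orthogonal projection $\proj{H}$ on $H$.

If $X=(x_1,\ldots,x_n)\notin Z$, the matrix $(\varphi_j(x_i))$ is invertible. Each $f\in\cC(S)$ then takes the same values at $x_1,\ldots,x_n$ as a unique element of $H$, denoted by $\rP_Xf$. Since $\X\notin Z$ almost surely, this defines a random projection $\rP_\X$ on $H$.

We say that $H$ is \emph{regular} if $\lambda_n$-almost every element of $Z$ has two equal entries.\footnote{We borrow the word from the literature on the Ermakov--Zolotukhin quadrature.} For the counting measure on a finite set, this is general position: all maximal minors of the matrix $(\varphi_j(x))_{x\in S,\,j\in\set{n}}$ are non-zero. If $S\subseteq\mathbb{R}$ and $H$ consists of the polynomials of degree less than $n$, then $\omega$ is a non-zero multiple of the Vandermonde determinant, and $H$ is regular.

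Finally, $L^2(S^m,\lambda_m)$ is the orthogonal sum of the $2^m$ tensor products whose $m$ factors are each equal to $H$ or $H^\perp$. Let $\sPi_k$ be the orthogonal projection on the sum of those with exactly $k$ factors $H^\perp$. In particular,
\[\sPi_0(f_1\wedge\ldots\wedge f_m)=\proj{H}f_1\wedge\ldots\wedge\proj{H}f_m.\]
The variance of a random element $W$ of $L^2(S^m,\lambda_m)$ is $\Var(W)=\E\|W\|^2-\|\E W\|^2$. From now on, the letter $I$ stands for a subset of $\set{n}$ with $m$ elements, and $I^c=\set{n}\setminus I$.

\begin{theorem}\label{thm:main}
Let $m\geq1$, let $f_1,\ldots,f_m\in E\cap\cC(S)$, and set $u=f_1\wedge\ldots\wedge f_m$. Then
\begin{align}
\E[\rP_\X f_1\wedge\ldots\wedge\rP_\X f_m]&=\proj{H}f_1\wedge\ldots\wedge\proj{H}f_m,\label{eq:mean}\\
\Var(\rP_\X f_1\wedge\ldots\wedge\rP_\X f_m)&=\sum_{k=1}^m\binom{n-m+k}{k}\|\sPi_ku\|^2-\Delta,\label{eq:var}
\end{align}
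where
\[\Delta=\sum_I\int_Z|u\wedge\varphi_{I^c}|^2\dd\lambda_n\geq0.\]
If $H$ is regular, then $\Delta=0$.
\end{theorem}

The case $m>n$ is allowed. The sums over $I$ are then empty, and the terms with $n-m+k<0$ are zero because $\sPi_ku=0$ for those $k$.

Theorem 2.2 of \cite{KL23} consists of \eqref{eq:mean}, and of \eqref{eq:var} without the term $\Delta$. Its second assertion is therefore true exactly when $\Delta=0$, which is not always so. Take $S=\{1,2,3\}$ with the counting measure, $H=\{h:h(1)=h(2)\}$, $m=1$ and $f=(1,-1,0)\in H^\perp$. The process is $\{1,3\}$ or $\{2,3\}$, each with probability $\frac12$, and $\rP_\X f$ is accordingly $(1,1,0)$ or $(-1,-1,0)$. The variance is $2$, whereas $n\|\sPi_1f\|^2=4$. The difference is $\Delta=2$, contributed by the pair $\{1,2\}$, which is never sampled. In \cite{KL23}, the term is lost when $|\omega|^2$ is cancelled in the integral giving the second moment, an operation which is legitimate only outside $Z$.

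Before proving the theorem, we identify the coordinates of the random exterior product. For $X\notin Z$, multilinearity allows us to write
\begin{equation}\label{eq:coord}
\rP_Xf_1\wedge\ldots\wedge\rP_Xf_m=\sum_Ia_I(X)\,\varphi_I.
\end{equation}
Let us put $v_I=u\wedge\varphi_{I^c}$ and $\omega_I=\varphi_I\wedge\varphi_{I^c}$, so that $\omega_I=\pm\omega$. The next statement is the form of Cramer's rule that we need (compare \cite[Proposition 2.3]{KL23}).

\begin{proposition}\label{prop:ratio}
For all $X\notin Z$, we have $a_I(X)=v_I(X)/\omega_I(X)$.
\end{proposition}

\begin{proof}
Every $m$-subset of $\set{n}$ other than $I$ meets $I^c$. Multiplying \eqref{eq:coord} by $\varphi_{I^c}$ thus gives
\[\rP_Xf_1\wedge\ldots\wedge\rP_Xf_m\wedge\varphi_{I^c}=a_I(X)\,\omega_I.\]
Evaluate both sides at $X$. The left-hand side becomes $v_I(X)$, because $\rP_Xf_i$ and $f_i$ agree at the entries of $X$.
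\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Complete $\varphi_1,\ldots,\varphi_n$ to an orthonormal basis $\varphi_1,\ldots,\varphi_N$ of the space spanned by $H$ and $f_1,\ldots,f_m$. Expand $u=\sum_Jc_J\varphi_J$, where $J$ runs over the $m$-subsets of $\set{N}$. Since $\varphi_j\in H^\perp$ for $j>n$,
\begin{equation}\label{eq:Pik}
\sPi_ku=\sum_{J\,:\,|J\setminus\set{n}|=k}c_J\,\varphi_J.
\end{equation}
Multiplying $u$ by $\varphi_{I^c}$ removes the terms for which $J$ meets $I^c$, and leaves
\begin{equation}\label{eq:key}
v_I=\sum_{J\,:\,J\cap\set{n}\subseteq I}c_J\;\varphi_J\wedge\varphi_{I^c}.
\end{equation}
The sets $J\cup I^c$ occurring here are distinct, so this is an orthonormal expansion by Lemma~\ref{lem:on}. Its term of index $J=I$ is $c_I\omega_I$. As $\X$ has density $|\omega_I|^2$, which vanishes exactly on $Z$, Proposition~\ref{prop:ratio} yields
\begin{align}
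\E[a_I(\X)]&=\int_{S^n\setminus Z}\overline{\omega_I}\,v_I\dd\lambda_n=\langle\omega_I,v_I\rangle=c_I,\label{eq:one}\\
\E\big[|a_I(\X)|^2\big]&=\int_{S^n\setminus Z}|v_I|^2\dd\lambda_n=\sum_{J\,:\,J\cap\set{n}\subseteq I}|c_J|^2-\int_Z|v_I|^2\dd\lambda_n.\label{eq:two}
\end{align}
By \eqref{eq:coord} and \eqref{eq:one}, the mean is $\sum_Ic_I\varphi_I=\sPi_0u$, which is \eqref{eq:mean}.

Now sum \eqref{eq:two} over $I$. If $J$ has $k$ elements outside $\set{n}$, a set $I$ containing $J\cap\set{n}$ is specified by choosing $k$ of the $n-m+k$ other elements of $\set{n}$. Hence $|c_J|^2$ is counted $\binom{n-m+k}{k}$ times. By \eqref{eq:coord}, \eqref{eq:Pik} and Lemma~\ref{lem:on}, we get
\[\E\|\rP_\X f_1\wedge\ldots\wedge\rP_\X f_m\|^2=\sum_{k=0}^m\binom{n-m+k}{k}\|\sPi_ku\|^2-\Delta.\]
The term $k=0$ is the squared norm of the mean, and subtracting it gives \eqref{eq:var}.

Lastly, each $v_I$ vanishes at every tuple with two equal entries. If $H$ is regular, it therefore vanishes almost everywhere on $Z$, and $\Delta=0$.
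\end{proof}

\end{document}
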